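# MONOTONE CHAINING AND UNIFORM LIMIT THEOREMS FOR LENGTH-BIASED, TYPE I CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamini and Jomhoori (2020) obtained a uniform central limit theorem for length-biased, type I censored data, when the lifetimes are bounded away from zero and the indexing class has a finite $L^2$ bracketing integral. We give a short proof that quotes no Donsker theorem and no maximal inequality for empirical processes. Each function is approached by an increasing and by a decreasing chain of brackets. The links then have a fixed sign, so only the lower tail of a sum of nonnegative variables has to be estimated. The same estimate yields their uniform law of the iterated logarithm (LIL) under the same assumptions. Their uniform law of large numbers, which needs only finite $L^1$ bracketing numbers, is also included.

2010 *Mathematics Subject Classification.* 60F05, 60F15, 60F17.
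*Key words and phrases.* Bracketing entropy, Monotone chaining, Length-biased sampling.

## 1. Introduction

**1.1. Brief review.** Let $X_1,X_2,\dots$ be independent with common law $P$, and write

$$Pg=\int g\,dP,\qquad P_ng=\frac1n\sum_{i=1}^n g(X_i),\qquad S_ng=n(P_ng-Pg).$$

If $l\le g\le u$, then $P_nl\le P_ng\le P_nu$. This observation gives the uniform law of large numbers of DeHardt (1971). The centred sum $S_n$ does not preserve order, and the bracketing central limit theorem of Ossiander (1987) is harder. Its usual proof combines chaining with Bernstein's inequality. Since that inequality needs bounded summands, the chain is cut at a level depending on both the function and the sample point, and the discarded parts are estimated separately. See Van der Vaart and Wellner (1996, Section 2.5.2) for this adaptive truncation, Pollard (2002) for its history, and Dedecker et al. (2026) for a recent use with dependent data.

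Zamini and Jomhoori (2020) established three uniform limit theorems for the model described below. Their central limit theorem is proved by linearizing the estimator, splitting the remainder, and applying Ossiander's results to two auxiliary classes. Their LIL also draws on the invariance principle of Dudley and Philipp (1983) and on a Gaussian LIL in Banach spaces. The remainder can be avoided by treating the estimator as a ratio, as Gill, Vardi and Wellner (1988) do for biased samples. That is the shortest earlier route known to us, but it leaves the whole difficulty inside Ossiander's theorem.

The present paper simplifies that part too. Nested brackets give two monotone chains

$$l_1\le l_2\le\cdots\le g\le\cdots\le u_2\le u_1 .$$

We bound $S_ng$ from below along the first and from above along the second. Both bounds need only lower estimates of $S_nh$ for functions $h\ge0$. Such lower tails are sub-Gaussian as soon as $Ph^2<\infty$. One union bound then shows that $S_n$ nearly preserves order on small brackets (Lemma 3.3). Adaptive truncation, Bernstein's inequality and Gaussian approximation are not needed.

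The lower tail inequality is known; see Maurer (2003). Nested brackets and the way we count them are standard in chaining; see Van der Vaart and Wellner (1996) and Kämper et al. (2026). The contribution here is to combine them through two one-sided chains, an argument we have not found in the literature. Beyond textbook facts, we quote only the general criterion for weak convergence of bounded processes and the LIL in $\mathbb R^d$.

**1.2. Length-biased sampling and type I censoring.** Let $Y>0$ be a lifetime with distribution $F$, finite mean $\mu$ and upper endpoint $\tau_F$. Let $T$ and $C$ be the truncation and censoring times, and put $Z=Y\wedge C$ and $\delta=I\{Y\le C\}$. A subject enters the sample only when $Z\ge T$. The model assumptions are:

**(i)** $Y$ and $T$ are independent;

**(ii)** $T$ is uniform on $(0,\tau_L)$, where $\tau_L\ge\tau_F$;

**(iii)** $C=T+\tau$ for a constant $\tau>0$.

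The observations $X_i=(Z_i,\delta_i)$ are independent, and their law $P$ is that of $(Z,\delta)$ given $Z\ge T$. We write $F\varphi=\int\varphi\,dF$ and regard a function of $z$ also as a function of $(z,\delta)$.

The estimator $\widehat F$ of De Uña-Álvarez (2004) gives $Z_i$ a mass proportional to $\delta_i/(Z_ip(Z_i))$, where $p(z)=(z\wedge\tau)/z$. Thus

$$\widehat F\varphi=\frac{P_n(w\varphi)}{P_nw},\qquad w(z,\delta)=\frac{\mu\delta}{z\wedge\tau}. \tag{1.1}$$

For $\varphi$ in a class $\mathcal F$ of real Borel functions, set

$$U_n(\varphi)=\widehat F\varphi-F\varphi,\qquad U_n^*=\sqrt n\,U_n,\qquad \zeta(\varphi)=w\cdot(\varphi-F\varphi).$$

If all observations are censored, we put $U_n=0$. Almost surely this happens for only finitely many $n$.

Section 2 states the theorems and deduces them from four lemmas. Section 3 proves the lemmas and records the two quoted results.

## 2. Main Results

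We denote the norm of $L^p(F)$ by $\|\cdot\|_p$ and that of $L^2(P)$ by $\|\cdot\|_P$. The space $L^\infty(\mathcal F)$ of bounded functions on $\mathcal F$ carries the supremum norm $\|\cdot\|_{\mathcal F}$. Outer probability and expectation are written $\Pr^*$ and $E^*$.

**Definition 2.1.** *An $\epsilon$-bracket for a norm $\|\cdot\|$ is a set $[l,u]=\{\varphi:l\le\varphi\le u\}$, where $l,u$ are real measurable functions of finite norm and $\|u-l\|<\epsilon$. The least number of $\epsilon$-brackets covering $\mathcal F$ is $N_{[\,]}(\epsilon,\mathcal F,\|\cdot\|)$, and*

$$J_{[\,]}(a,\mathcal F,\|\cdot\|)=\int_0^a\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,\|\cdot\|)}\,d\epsilon .$$

We abbreviate $J_{[\,]}(1,\mathcal F,\|\cdot\|_2)$ to $J(1)$. All three proofs start from the exact identity of Lemma 3.1,

$$U_n(\varphi)=\frac{c_n}{n}\,S_n\zeta(\varphi),\qquad c_n\to1\quad a.s., \tag{2.1}$$

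in which the random variable $c_n\ge0$ does not depend on $\varphi$.

### 2.1. The Uniform Law of Large Numbers

Here we keep DeHardt's argument, which Zamini and Jomhoori also use.

**Theorem 2.1.** *Assume* **(i)**–**(iii)**. *Let $N_{[\,]}(\epsilon,\mathcal F,\|\cdot\|_1)<\infty$ for every $\epsilon>0$, as is the case when $J_{[\,]}(\infty,\mathcal F,\|\cdot\|_1)<\infty$. Then $\|U_n\|_{\mathcal F}$ and its measurable cover tend to zero almost surely.*

*Proof.* Cover $\mathcal F$ by finitely many $\epsilon$-brackets $[l_j,u_j]$. Since $\widehat F$ and $F$ are positive measures,

$$\|U_n\|_{\mathcal F}\le\epsilon+\max_j\big(|U_n(l_j)|\vee|U_n(u_j)|\big).$$

The right side is measurable. By (2.1) and the strong law, it tends to $\epsilon$ almost surely. Let $\epsilon\downarrow0$ along a sequence. □

### 2.2. The Uniform Central Limit Theorem

As usual, $\Psi_n\Rightarrow\Psi$ means that $E^*f(\Psi_n)\to Ef(\Psi)$ for every bounded continuous $f$ on $L^\infty(\mathcal F)$. We now add the assumption

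**(iv)** there is $\gamma>0$ such that $F(y)=0$ for all $y<\gamma$.

The next result is Theorem 2.2 of Zamini and Jomhoori (2020). Their further hypothesis $E(Y^{-1})<\infty$ follows from **(iv)**.

**Theorem 2.2.** *Assume* **(i)**–**(iv)**, *and let $\mathcal F\subseteq L^2(F)$ satisfy $J(1)<\infty$. Then $U_n^*\Rightarrow W$ in $L^\infty(\mathcal F)$, where $W$ is a tight centred Gaussian process with*

$$\operatorname{Cov}(W(\varphi),W(\psi))=\operatorname{Cov}(\zeta(\varphi),\zeta(\psi))=P[\zeta(\varphi)\zeta(\psi)].$$

*Almost all paths of $W$ are uniformly continuous for $\|\cdot\|_2$.*

*Proof.* Put $V_n(\varphi)=n^{-1/2}S_n\zeta(\varphi)$, so that $U_n^*=c_nV_n$. These processes have bounded paths, because finitely many brackets cover $\mathcal F$. By the multivariate central limit theorem and Slutsky's lemma, the finite dimensional distributions of $U_n^*$ have the stated Gaussian limits.

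By Lemma 3.1, we may apply Lemma 3.4 to $\mathcal G=\zeta(\mathcal F)$. It supplies numbers $r_q\downarrow0$ and finite partitions, which we pull back to $\mathcal F$ by $\zeta$. Let $\operatorname{osc}_q x$ be the supremum of $|x(\varphi)-x(\psi)|$ over pairs in a common cell of the $q$th partition. Since $\Pr(c_n>2)\to0$, Lemma 3.4(a) gives

$$\limsup_{n\to\infty}{\Pr}^*\big(\operatorname{osc}_qU_n^*>6r_q\big)\le3e^{-q},\qquad q\ge2 .$$

Proposition 3.1 now gives the convergence, and the uniform continuity of $W$ for the semimetric $\|\zeta(\varphi)-\zeta(\psi)\|_P$. By (3.2), this semimetric is at most $\sqrt K\,\|\varphi-\psi\|_2$. □

**Remark 2.1.** Remark 2.2 of Zamini and Jomhoori (2020) suggests replacing **(iv)** by $E(Y^{-2})<\infty$ and a bounded density. This is not possible without a further condition on $\mathcal F$. For the density $3y^2$ on $(0,1)$, the function $\varphi(y)=1/y$ lies in $L^2(F)$, but $P\zeta(\varphi)^2=\infty$ by (3.3).

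### 2.3. The Uniform LIL

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, the sequence $U_n^*/\sqrt{2\log\log n}$, $n\ge3$, is almost surely relatively compact in $L^\infty(\mathcal F)$, with set of limit points*

$$\mathcal U(\mathcal F)=\big\{\varphi\mapsto P[\zeta(\varphi)\zeta(g)]\;:\;g\in L^2(F),\ P\zeta(g)^2\le1\big\}.$$

This is Theorem 2.3 of Zamini and Jomhoori (2020). The integrals are written there with $dF$, but their equation (2.8) shows that expectations under the law of $(Z,\delta)$ are meant. Their constraint $P\zeta(g)=0$ holds automatically. The proof below is the usual passage from finite dimensions, in the manner of Finkelstein (1971).

*Proof.* The linear map $\zeta$ vanishes on constants. By (3.2), it is bounded above and below on the complete space $\{g\in L^2(F):Fg=0\}$. Hence $\zeta(L^2(F))$ is a closed subspace of $L^2(P)$. Let $B$ be its closed unit ball, and put $\kappa_h(\varphi)=P[\zeta(\varphi)h]$. Then $\mathcal U(\mathcal F)=\{\kappa_h:h\in B\}$.

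Keep the partitions of the preceding proof, and let $\mathcal F_q$ contain one point from each cell of the $q$th partition. Lemma 3.4 and the Cauchy–Schwarz inequality give $\operatorname{osc}_q\kappa_h\le r_q$ for $h\in B$. Therefore

$$\|x-\kappa_h\|_{\mathcal F}\le\|x-\kappa_h\|_{\mathcal F_q}+\operatorname{osc}_qx+r_q,\qquad x\in L^\infty(\mathcal F),\ h\in B. \tag{2.2}$$

Every sequence in $B$ has a subsequence $h_j$ converging weakly to some $h\in B$. By (2.2), $\limsup_j\|\kappa_{h_j}-\kappa_h\|_{\mathcal F}\le2r_q$ for every $q$. So $\mathcal U(\mathcal F)$ is compact.

Put $a_n=\sqrt{2n\log\log n}$ and $\xi_n(\varphi)=S_n\zeta(\varphi)/a_n$. Let $e_1,\dots,e_d$ be an orthonormal basis of the span $E_q$ of $\zeta(\mathcal F_q)$. Almost surely,

$$\xi_n=\kappa_{v_n}\ \text{ on }\mathcal F_q,\qquad\text{where } v_n=a_n^{-1}\sum_{i=1}^d(S_ne_i)\,e_i .$$

The $e_i$ are centred. By Proposition 3.2, $(v_n)$ is almost surely bounded, with set of limit points $B\cap E_q$. Orthogonal projection onto $E_q$ maps $B$ onto $B\cap E_q$ and does not change $\kappa_h$ on $\mathcal F_q$. Hence, almost surely,

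$$\inf_{h\in B}\|\xi_n-\kappa_h\|_{\mathcal F_q}\to0,\qquad \liminf_{n\to\infty}\|\xi_n-\kappa_h\|_{\mathcal F_q}=0\ \text{ for all }h\in B.$$

By (2.2) and Lemma 3.4(b), on one event of probability one we have, for all $q\ge2$ and $h\in B$,

$$\limsup_{n\to\infty}\operatorname{dist}\big(\xi_n,\mathcal U(\mathcal F)\big)\le4r_q,\qquad \liminf_{n\to\infty}\|\xi_n-\kappa_h\|_{\mathcal F}\le4r_q .$$

Letting $q\to\infty$ shows that $(\xi_n)$ is relatively compact with limit set $\mathcal U(\mathcal F)$. Finally, $U_n^*/\sqrt{2\log\log n}=c_n\xi_n$ and $c_n\to1$ almost surely. □

## 3. Proofs

Only the first lemma involves the sampling model. Its brackets are the ones chosen in Lemma 3.2 of Zamini and Jomhoori (2020).

**Lemma 3.1.** *Assume* **(i)**–**(iii)**. *For nonnegative or $F$-integrable $\varphi$,*

$$P(w\varphi)=F\varphi . \tag{3.1}$$

*For $\varphi\in L^1(F)$, we have $P\zeta(\varphi)=0$ and (2.1) holds. If* **(iv)** *also holds and $K=\mu/(\gamma\wedge\tau)$, then*

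$$\frac\mu\tau\|\varphi\|_2^2\le\|w\varphi\|_P^2\le K\|\varphi\|_2^2, \tag{3.2}$$

*and $J(1)<\infty$ implies $J_{[\,]}(1,\zeta(\mathcal F),\|\cdot\|_P)<\infty$.*

*Proof.* A subject is sampled when $T\le Y$, which has probability $\mu/\tau_L$. Given $Y=y$, it is sampled and uncensored when $y-\tau\le T\le y$, which has probability $(y\wedge\tau)/\tau_L$. Thus

$$P(Z\in dy,\ \delta=1)=\mu^{-1}(y\wedge\tau)\,dF(y).$$

This gives (3.1), so $Pw=1$ and $P\zeta(\varphi)=0$. Put $c_n=1/P_nw$ when $P_nw>0$, and $c_n=0$ otherwise. Then (2.1) follows from (1.1) and the strong law.

Since $\delta^2=\delta$, (3.1) also gives

$$\|w\varphi\|_P^2=\mu\int\frac{\varphi(y)^2}{y\wedge\tau}\,dF(y), \tag{3.3}$$

which implies (3.2) under **(iv)**. If $\varphi\in[l,u]$, then $\zeta(\varphi)\in[w(l-Fu),\,w(u-Fl)]$. By (3.2), the width of this bracket has norm at most $2\sqrt K\|u-l\|_2$. Hence

$$N_{[\,]}(2\sqrt K\epsilon,\zeta(\mathcal F),\|\cdot\|_P)\le N_{[\,]}(\epsilon,\mathcal F,\|\cdot\|_2),$$

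and the last assertion follows. □

From now on $P$ may be any probability measure. The next lemma is the maximal form of the inequality in Maurer (2003).

**Lemma 3.2.** *Let $\sigma,x>0$, and let $h\ge0$ satisfy $\|h\|_P\le\sigma$. Then*

$$\Pr\Big(\min_{m\le n}S_mh<-\sigma\sqrt{2nx}\Big)\le e^{-x}.$$

*Proof.* For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. So, for $\lambda>0$,

$$Pe^{-\lambda(h-Ph)}\le e^{\lambda Ph}\big(1-\lambda Ph+\lambda^2\sigma^2/2\big)\le e^{\lambda^2\sigma^2/2}.$$

Doob's inequality for the submartingale $e^{-\lambda S_mh}$ bounds the probability by $\exp(n\lambda^2\sigma^2/2-\lambda\sigma\sqrt{2nx})$. Take $\lambda=\sigma^{-1}\sqrt{2x/n}$. □

For the next two lemmas, fix a nonempty class $\mathcal G\subseteq L^2(P)$ with $J_{[\,]}(1,\mathcal G,\|\cdot\|_P)<\infty$. For each $k\ge1$, cover $\mathcal G$ by $N_k=N_{[\,]}(2^{-k},\mathcal G,\|\cdot\|_P)$ brackets of size less than $2^{-k}$. Assign to each $g\in\mathcal G$ one of these brackets, $[\alpha_k(g),\beta_k(g)]$, that contains it. Put

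$$l_k(g)=\max_{j\le k}\alpha_j(g),\qquad u_k(g)=\min_{j\le k}\beta_j(g).$$

Then $l_k(g)$ increases with $k$, $u_k(g)$ decreases, and

$$l_k(g)\le g\le u_k(g),\qquad\|u_k(g)-l_k(g)\|_P\le2^{-k}. \tag{3.4}$$

Let $\Pi_k$ be the partition of $\mathcal G$ according to the first $k$ assigned brackets. It has at most $M_k=N_1\cdots N_k$ cells. For $j\le k$, the functions $l_j(g)$ and $u_j(g)$ depend only on the cell of $g$. Define

$$H_k=k+\log M_k,\qquad r_q=3\sum_{k\ge q}2^{-k}\sqrt{H_k}.$$

Since $\sqrt{H_k}\le\sum_{j\le k}(1+\sqrt{\log N_j})$, changing the order of summation gives

$$\sum_{k\ge1}2^{-k}\sqrt{H_k}\le2\sum_{j\ge1}2^{-j}\big(1+\sqrt{\log N_j}\big)\le2+4J_{[\,]}(1,\mathcal G,\|\cdot\|_P)<\infty .$$

Thus $r_q\downarrow0$. The following lemma is the main step of the paper.

**Lemma 3.3.** *Let $q,n\ge1$ be integers and let $t\ge1$. On an event of probability at least $1-2e^{-qt}$, for all $g\in\mathcal G$ and all $m\le n$,*

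$$S_ml_q(g)-r_q\sqrt{nt}\;\le\;S_mg\;\le\;S_mu_q(g)+r_q\sqrt{nt}. \tag{3.5}$$

*Proof.* For $k>q$, call the functions $l_k(g)-l_{k-1}(g)$ and $u_{k-1}(g)-u_k(g)$, $g\in\mathcal G$, the links of level $k$. There are at most $2M_k$ of them. They are nonnegative, and by (3.4) their norms are at most $2^{1-k}$. Apply Lemma 3.2 to each of them with $x=tH_k$. Outside an event of probability at most

$$\sum_{k>q}2M_ke^{-tH_k}\le2\sum_{k>q}e^{-kt}\le2e^{-qt},$$

every link $h$ of every level $k>q$ satisfies

$$S_mh\ge-3\cdot2^{-k}\sqrt{H_k}\,\sqrt{nt},\qquad m\le n. \tag{3.6}$$

Fix $g$ and drop it from the notation. For $s>q$,

$$g-l_q=\sum_{k=q+1}^{s}(l_k-l_{k-1})+(g-l_s),\qquad u_q-g=\sum_{k=q+1}^{s}(u_{k-1}-u_k)+(u_s-g).$$

In each identity the last term $R$ is nonnegative, so $S_mR\ge-mPR\ge-m2^{-s}$ for every sample. Summing (3.6) and letting $s\to\infty$ shows that both $S_m(g-l_q)$ and $S_m(u_q-g)$ are at least $-r_q\sqrt{nt}$. This is (3.5). □

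Write $\operatorname{osc}_qS_n$ for the supremum of $|S_ng-S_ng'|$ over pairs $g,g'$ in a common cell of $\Pi_q$. Recall that $a_n=\sqrt{2n\log\log n}$.

**Lemma 3.4.** *For each $q\ge2$, the cells of $\Pi_q$ have $\|\cdot\|_P$-diameter at most $r_q$, and*

(a) $\displaystyle\limsup_{n\to\infty}{\Pr}^*\big(\operatorname{osc}_qS_n>3r_q\sqrt n\big)\le3e^{-q}$;

(b) $\displaystyle\limsup_{n\to\infty}a_n^{-1}\operatorname{osc}_qS_n\le3r_q$ *almost surely.*

*Proof.* The diameters are at most $2^{-q}\le r_q$ by (3.4). Let $D_q=\{u_q(g)-l_q(g):g\in\mathcal G\}$. This set has at most $M_q$ elements, each of norm at most $2^{-q}$. Functions in one cell share $l_q$ and $u_q$. So, on the event of Lemma 3.3,

$$\operatorname{osc}_qS_m\le\max_{\Delta\in D_q}S_m\Delta+2r_q\sqrt{nt},\qquad m\le n. \tag{3.7}$$

(a) Take $t=1$ and $m=n$. For each $\Delta\in D_q$, the central limit theorem and the Gaussian tail bound give

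$$\limsup_{n\to\infty}\Pr\big(S_n\Delta>r_q\sqrt n\big)\le\exp(-4^qr_q^2/2)\le e^{-H_q}=e^{-q}/M_q .$$

Sum over $D_q$, and add the bound $2e^{-q}$ for the exceptional event of Lemma 3.3.

(b) Take $n=2^j$ and $t=\log j$ for $j\ge3$. The exceptional probabilities are at most $2j^{-q}$, which is summable. Hence, almost surely, (3.7) holds for all large $j$. For $2^{j-1}<m\le2^j$ we have $\sqrt{2^j\log j}\le(1+o(1))a_m$. The one-dimensional LIL gives $\limsup_mS_m\Delta/a_m\le2^{-q}\le r_q$ almost surely, for each of the finitely many $\Delta\in D_q$. Now divide (3.7) by $a_m$. □

**Remark 3.1.** The exceptional events above involve only countably many functions, so the class needs no measurability condition. Since $P$ and $\mathcal G$ are arbitrary, Lemma 3.4(a) and Proposition 3.1 also prove Ossiander's theorem that a class with finite $L^2(P)$ bracketing integral is $P$-Donsker.

We finish with the two quoted results. Neither involves brackets or entropy.

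**Proposition 3.1** (Van der Vaart, 1998, Theorem 18.14 and Lemma 18.15). *Let $\Psi_n$ be stochastic processes with bounded paths on a set $\mathcal F$, whose finite dimensional distributions converge to centred Gaussian laws. Suppose that for all $\epsilon,\eta>0$ there is a finite partition $\{A_i\}$ of $\mathcal F$ with*

$$\limsup_{n\to\infty}{\Pr}^*\Big(\max_i\sup_{\varphi,\psi\in A_i}|\Psi_n(\varphi)-\Psi_n(\psi)|\ge\epsilon\Big)\le\eta .$$

*Then $\Psi_n\Rightarrow W$ for a tight centred Gaussian element $W$ of $L^\infty(\mathcal F)$. It can be chosen with almost all paths uniformly continuous for the semimetric $\big(E(W(\varphi)-W(\psi))^2\big)^{1/2}$.*

**Proposition 3.2** (Finkelstein, 1971, Lemma 2). *Let $\eta_1,\eta_2,\dots$ be i.i.d. centred vectors in $\mathbb R^d$ with identity covariance matrix. Almost surely, the sequence $a_n^{-1}\sum_{i\le n}\eta_i$ is bounded, and its set of limit points is the closed Euclidean unit ball.*

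## References

1. J. Dedecker, M. Kroll, F. Merlevède and M. Wendler, *The empirical process of strongly mixing data*, arXiv:2612.26461 (2026).
2. J. DeHardt, *Generalizations of the Glivenko-Cantelli theorem*, Ann. Math. Statist. **42** (1971), 2050–2055.
3. J. De Uña-Álvarez, *Nonparametric estimation under length-biased sampling and Type I censoring: a moment based approach*, Ann. Inst. Statist. Math. **56** (2004), 667–681.
4. R. M. Dudley and W. Philipp, *Invariance principles for sums of Banach space valued random elements and empirical processes*, Z. Wahrsch. Verw. Gebiete **62** (1983), 509–552.
5. H. Finkelstein, *The law of the iterated logarithm for empirical distributions*, Ann. Math. Statist. **42** (1971), 607–615.
6. R. D. Gill, Y. Vardi and J. A. Wellner, *Large sample theory of empirical distributions in biased sampling models*, Ann. Statist. **16** (1988), 1069–1112.
7. M. Kämper, C. Schumacher, F. Schwarzenberger and I. Veselić, *Quantitative concentration inequalities for the uniform approximation of the IDS*, arXiv:2602.18214 (2026).
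8. A. Maurer, *A bound on the deviation probability for sums of non-negative random variables*, J. Inequal. Pure Appl. Math. **4** (2003), no. 1, Article 15.
9. M. Ossiander, *A central limit theorem under metric entropy with $L_2$ bracketing*, Ann. Probab. **15** (1987), 897–919.
10. D. Pollard, *Maximal inequalities via bracketing with adaptive truncation*, Ann. Inst. H. Poincaré Probab. Statist. **38** (2002), 1039–1052.
11. A. W. Van der Vaart, *Asymptotic Statistics*, Cambridge University Press, Cambridge, 1998.
12. A. W. Van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
13. R. Zamini and S. Jomhoori, *Uniform limit theorems under length-biased sampling and type I censoring*, Theory Stoch. Process. **25 (41)** (2020), no. 2, 93–106.
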